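# Square-Free Biquadratic Optimization over Unit Spheres and Its Conditionally Optimal Approximation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization of a biquadratic form over the unit spheres of $\mathbb R^n$ and $\mathbb R^m$, $n\le m$, with solution quality measured from the mean of the form. For square-free forms this is the ordinary approximation ratio, for which Ling, Nie, Qi, and Ye obtained $\frac1{nm}$. We give a deterministic polynomial time algorithm whose ratio has order $\min\{1,\frac{\log m}{n}\}$, and we show that this order is optimal under the gap exponential time hypothesis. Unless P=NP, the ratio $n^{-1+\epsilon}$ is unattainable for $m=n$. Unconditionally, the $N$th order sum of squares relaxation has worst-case gap $\Theta(1+\frac{n}{N+1})$ on square-free forms. For general forms, the same algorithm recovers a fraction of order $\frac{\log m}{mn}$ of the distance from the mean to the minimum. Unless FPT=W[1], the fraction $(mn)^{-1+\epsilon}$ is unattainable once $n$ grows with $m$, however slowly. These polynomial lower bounds do not apply to the weaker measure that normalizes by the range of the form.

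**Key words.** biquadratic optimization, square-free form, approximation bound, inapproximability, sum of squares

**AMS subject classifications.** 90C26, 90C22, 90C59, 68Q17

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n,\,y\in\mathbb R^m}\ b(x,y)=\sum_{i,k=1}^n\sum_{j,l=1}^m b_{ijkl}x_iy_jx_ky_l\quad\text{subject to}\quad \|x\|=\|y\|=1,\tag{1.1}$$

where $\|\cdot\|$ is the Euclidean norm and $2\le n\le m$. The form $b$ is *square-free* if none of its monomials contains an $x_i^2$ or a $y_j^2$.

Throughout, $B(x)$ is the symmetric $m\times m$ matrix with $b(x,y)=y^TB(x)y$, the $e_i$ are the coordinate vectors, and logarithms have base 2. An instance of size $(n,m)$ lists all $n^2m^2$ rational coefficients, and $L$ is its bit length. The extreme values of $b$ on the feasible set are $p_{\min}$ and $p_{\max}$. Its mean there is

$$\bar p=\frac1{nm}\sum_{i,j}b(e_i,e_j),$$

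which is zero for square-free forms.

Problem (1.1) models strong ellipticity in solid mechanics, entanglement in quantum physics, and best rank-one approximation of tensors. Ling, Nie, Qi, and Ye [18] showed that it is NP-hard and that, for general forms, $p_{\min}$ has no multiplicative approximation unless P=NP. For square-free forms they obtained the ratio $\frac1{nm}$. For general forms their algorithm recovers the fraction $\frac1{2m^2}$ of $\bar p-p_{\min}$. They asked whether this fraction can be raised to order $\frac1{mn}$, whether square-free forms have a polynomial time approximation scheme (PTAS), and whether (1.1) is polynomial time solvable for fixed $n>2$.

Later work has mostly used the weaker guarantee

$$b(x,y)-p_{\min}\le(1-\rho)(p_{\max}-p_{\min}),\tag{1.2}$$

which is also the one used to pose the first two questions. Bounds $\rho$ of order $\frac1n$ and $\frac{\log n}n$ come from the work of He, Li, and Zhang [13] and So [26]. Tradeoffs with running time appear in [3]. Harrow and Montanaro [10] excluded a PTAS for general forms under the exponential time hypothesis (ETH). Subexponential algorithms for a related additive problem were recently given in [1, 15].

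However, a point satisfying (1.2) may be worse than a random point, so (1.2) gives no multiplicative approximation of $p_{\min}$. We instead measure progress from $\bar p$, as Håstad and Venkatesh [12] did for linear equations modulo 2. To our knowledge, no polynomial factor hardness was known for (1.1) in this measure.

**Contributions.** In section 2, we prove the hardness results. For square-free forms, no polynomial time algorithm has ratio $n^{-1+\epsilon}$ unless P=NP, and none has ratio $\omega(\frac{\log m}n)$ under the gap version of ETH (Gap-ETH). Under ETH, these forms have no PTAS even in the sense of (1.2). For general forms, recovering the fraction $(mn)^{-1+\epsilon}$ of $\bar p-p_{\min}$ is NP-hard when $m=n$, and W[1]-hard when $n$ grows arbitrarily slowly. We also show that $p_{\min}$ can be compared with a rational number in time $L^{O(n)}$, and that under ETH the exponent cannot be $o(n)$.

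In section 3, we give one deterministic algorithm for both classes. With parameter $s$, it takes time $2^{O(s)}L^{O(1)}$. Its bound is $\frac{s}{s+2n}$ for square-free forms and $\frac{s}{s+2mn}$ for general forms. Under the respective hypotheses, this determines the square-free threshold up to a constant factor and the general threshold up to a factor $(mn)^{\epsilon}$.

In section 4, we determine, without any hypothesis, the order of the worst-case gap of every level of the sum of squares (SOS) hierarchy of [18] on square-free forms. Open problems are listed in the final section.

## 2. Complexity analysis: Limits of approximation

We begin with the quality measure.

**Definition 2.1.** *An algorithm has centered bound $\rho\in(0,1]$ on a class of instances of (1.1) if, for each of them, it returns a number $p$ such that*

$$p_{\min}\le p\le\bar p-\rho\,(\bar p-p_{\min}).\tag{2.1}$$

For square-free forms, (2.1) reads $p_{\min}\le p\le\rho\,p_{\min}$. This is the relative approximation bound of [18, Definition 2.1]. Our lower bounds do not require the algorithm to produce a feasible point.

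A *profile* is an integer function $\nu$ with $2\le\nu(m)\le m$ that is computable in time polynomial in $\log m$. Its instances are those of size $(\nu(m),m)$.

All algorithms are deterministic. ETH [14] asserts that, for some $c_0>0$, 3-SAT on $M$ variables cannot be solved in time $O(2^{c_0M})$. Gap-ETH [6, 19] asserts the same for formulas with $O(M)$ clauses under the promise that either all clauses can be satisfied or a fixed positive fraction must fail.

### 2.1. Hardness for square-free forms

The main result of this section is as follows.

**Theorem 2.2.** (i) *Let $0<\epsilon<1$. Unless P=NP, no polynomial time algorithm has centered bound $n^{-1+\epsilon}$ on the square-free instances with $m=n$.*

(ii) *Assume Gap-ETH. There is a constant $K$ with the following property. For every profile $\nu$ and every $C\ge1$, no algorithm running in time $O(L^C)$ has a centered bound*

$$\rho(m)\ge KC\,\frac{\log m}{\nu(m)}$$

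*on the square-free instances of size $(\nu(m),m)$ for all large $m$.*

The proof starts from a form in few variables whose nonnegativity is hard to decide. We spread each variable evenly over many coordinates, after which deleting the squares changes the form very little.

Let $k\le n/4$, and let $n'$ be the power of 4 with $n/4<n'\le n$. Take $k$ rows of the Sylvester–Hadamard matrix of order $n'$ and divide them by $\sqrt{n'}$. Append zero columns to obtain rational matrices $U\in\mathbb R^{k\times n}$ and $V\in\mathbb R^{k\times m}$. Then $UU^T=VV^T=I$. Their columns $u_i$ and $v_j$ have norm at most 1 and entries of absolute value at most $2/\sqrt n$.

**Lemma 2.3.** *Let $c$ be a biquadratic form on $\mathbb R^k\times\mathbb R^k$, with minimum $c_{\min}$ over the unit spheres. Suppose that*

$$|c(u,Y)|\le\delta\|Y\|^2,\qquad |c(X,u)|\le\delta\|X\|^2\qquad\text{whenever }\|u\|_\infty\le2/\sqrt n.\tag{2.2}$$

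*Let $b$ be obtained from $c(Ux,Vy)$ by deleting every monomial that contains a square. Then both forms*

$$3\delta\|x\|^2\|y\|^2\pm\big(b(x,y)-c(Ux,Vy)\big)\tag{2.3}$$

*are SOS. In particular, $|p_{\min}-\min\{0,c_{\min}\}|\le3\delta$.*

*Proof.* By inclusion and exclusion,

$$b(x,y)-c(Ux,Vy)=-\sum_ix_i^2c(u_i,Vy)-\sum_jy_j^2c(Ux,v_j)+\sum_{i,j}x_i^2y_j^2c(u_i,v_j).$$

For the first sum, write

$$\delta\|x\|^2\|y\|^2\pm\sum_ix_i^2c(u_i,Vy)=\sum_ix_i^2\big(\delta\|y\|^2\pm c(u_i,Vy)\big).$$

Each bracket is a nonnegative quadratic form by (2.2), so this expression is SOS. The second sum is treated symmetrically. For the third, use $|c(u_i,v_j)|\le\delta\|v_j\|^2\le\delta$. Adding the three expressions proves (2.3).

As $(x,y)$ ranges over the unit spheres, $(Ux,Vy)$ ranges over the product of the unit balls. The minimum of $c$ there is $\min\{0,c_{\min}\}$, which gives the last claim. ∎

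Let $G$ be a graph with $k$ vertices, edge set $E$, maximum degree at most $\Delta$, and stability number $\alpha(G)$. Given $0<\gamma<1$ and a rational $t\in(0,k]$ with $O(\log k)$ bits, consider the problem of deciding between

$$\alpha(G)\le t\qquad\text{and}\qquad t\le(1-\gamma)\alpha(G).\tag{2.4}$$

**Lemma 2.4.** *Suppose that $\rho\in(0,1]$ and $\rho n\ge25(\Delta+1)k/\gamma$. In time $m^4(k\log m)^{O(1)}$ one can construct a square-free instance of size $(n,m)$ for which any $p$ satisfying (2.1) decides (2.4).*

*Proof.* We use the Motzkin–Straus theorem, as do the reduction in [18] and the construction of positive maps from graphs in [8]. Put

$$c(X,Y)=t\Big(\sum_aX_a^2Y_a^2+\sum_{\{a,a'\}\in E}\big(X_a^2Y_{a'}^2+X_{a'}^2Y_a^2\big)\Big)-(X^TY)^2.\tag{2.5}$$

The theorem [20] states that every $z\ge0$ satisfies

$$\sum_az_a^2+2\sum_{\{a,a'\}\in E}z_az_{a'}\ge\frac1{\alpha(G)}\Big(\sum_az_a\Big)^2.$$

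Take $z_a=|X_aY_a|$ and note that $X_a^2Y_{a'}^2+X_{a'}^2Y_a^2\ge2z_az_{a'}$. It follows that $c\ge0$ when $\alpha(G)\le t$.

On the other hand, let $X=Y$ be the normalized indicator vector of a maximum stable set. Then $c(X,Y)=t/\alpha(G)-1$. Hence $c_{\min}\le-\gamma$ in the second case of (2.4).

If $\|u\|_\infty\le2/\sqrt n$, then

$$-\frac{4k}n\|Y\|^2\le c(u,Y)\le\frac{4t(\Delta+1)}n\|Y\|^2.$$

Since $c$ is symmetric in $X$ and $Y$, condition (2.2) holds with

$$\delta=4(\Delta+1)k/n.\tag{2.6}$$

The hypothesis gives $k\le n/4$ and $3\delta<\rho\gamma/2$. Let $b$ be the form from Lemma 2.3. Each of its coefficients is computable in time $(k\log m)^{O(1)}$.

In the first case of (2.4), $p\ge p_{\min}\ge-3\delta$. In the second, $p_{\min}\le-\gamma+3\delta\le-\gamma/2$, so $p\le-\rho\gamma/2<-3\delta$. Comparing $p$ with $-3\delta$ therefore decides (2.4). ∎

*Proof of Theorem 2.2.* (i) For integers $1\le t<k$, deciding whether $\alpha(G)\le t$ is NP-hard. This is problem (2.4) with $\gamma=1/k$ and $\Delta=k-1$. Take $n=m=(25k^3)^{\lceil1/\epsilon\rceil}$. Then $\rho n=n^\epsilon\ge25k^3$, and Lemma 2.4 is a polynomial time reduction.

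(ii) The reductions of Papadimitriou and Yannakakis [22] from 3-SAT to stable sets in graphs of bounded degree have linear size and preserve a constant gap. Thus Gap-ETH provides constants $\Delta$, $\gamma$, and $c_1>0$ for which (2.4) cannot be decided in time $O(2^{c_1k})$.

Set $K=150(\Delta+1)/(c_1\gamma)$, and suppose that the algorithm in the statement exists. Given a graph on $k$ vertices, with $k$ large, put

$$m=2^{\lceil c_1k/(6C)\rceil},\qquad n=\nu(m).$$

Then

$$\rho(m)\,n\ge KC\log m\ge Kc_1k/6=25(\Delta+1)k/\gamma,$$

so Lemma 2.4 applies. The length and the construction time of its instance are $O(m^5)$. Hence (2.4) is decided in time $O(m^{5C})=O(2^{c_1k})$, a contradiction. ∎

Lemma 2.3 also transfers the hardness result of [10] to square-free forms. This answers the square-free PTAS question of [18] under ETH.

**Corollary 2.5.** *Under ETH, there is a constant $\rho<1$ such that no polynomial time algorithm achieves (1.2) for all square-free forms.*

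*Proof.* For a Hermitian matrix $0\preceq H\preceq I$ on $\mathbb C^d\otimes\mathbb C^d$, let $h(H)$ be the maximum of $(X\otimes Y)^*H(X\otimes Y)$ over unit vectors. By [10], under ETH there is $\eta\in(0,1)$ such that $h(H)$ cannot be estimated within $\eta$ in polynomial time.

View $c=-(X\otimes Y)^*H(X\otimes Y)$ as a real biquadratic form with $k=2d$. Its values on the unit spheres lie in $[-1,0]$, so (2.2) holds with $\delta=4k/n$. Take $n=m=\lceil40k/\eta\rceil$. By Lemma 2.3,

$$|p_{\min}+h(H)|\le3\delta,\qquad p_{\max}-p_{\min}\le1+6\delta.$$

A point satisfying (1.2) with $\rho=1-\eta/4$ would determine $h(H)$ within $3\delta+\frac\eta4(1+6\delta)<\eta$. ∎

### 2.2. Hardness for general forms

For general forms, the behavior changes abruptly between bounded and unbounded $n$.

**Theorem 2.6.** (i) *Let $0<\epsilon<1$, and let $\nu$ be a nondecreasing unbounded profile. Unless FPT=W[1], no polynomial time algorithm has centered bound $(mn)^{-1+\epsilon}$ on its instances. If $\nu(m)\ge m^\theta$ for a fixed $\theta>0$, the same holds unless P=NP.*

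(ii) *Whether $p_{\min}\ge\lambda$, for a rational $\lambda$ included in the input, can be decided in time $L^{O(n)}$. Under ETH it cannot be decided in time $f(n)L^{o(n)}$ for any computable $f$.*

*Proof.* We encode each vertex of a clique by one real coordinate. Related encodings give parameterized hardness for norm maximization [17] and copositivity [2].

Let $G$ have vertex set $\{1,\dots,v\}$, and let $2\le q\le v$. Let $R$ be the set of ordered pairs of adjacent vertices, and put $\ell=|R|\le v^2-v$. The variables are $x_0,\dots,x_q$, together with $y_0$ and $y^{ij}_{uw}$ for $1\le i<j\le q$ and $(u,w)\in R$. Define

$$P_{ij}=x_0^2\Big(y_0-\sum_{(u,w)\in R}y^{ij}_{uw}\Big)^2+\sum_{(u,w)\in R}(y^{ij}_{uw})^2\big((x_i-ux_0)^2+(x_j-wx_0)^2\big),$$

$$b=(1+4\ell)\sum_{i<j}P_{ij}-x_0^2y_0^2.\tag{2.7}$$

By adding unused variables, we regard $b$ as an instance of any size $(n,m)$ with $n\ge q+1$ and $m\ge v^4$. The coefficients of the monomials of type $x_\cdot^2y_\cdot^2$ in each $P_{ij}$ sum to at most $1+\ell+\ell(2+2v^2)\le3v^4$. Therefore

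$$\bar p\le\frac{4v^2\cdot\frac12v^2\cdot3v^4}{nm}=\frac{6v^8}{nm}.\tag{2.8}$$

Suppose first that $G$ has no $q$-clique. We claim that $b\ge0$. This is clear if $x_0=0$, so by homogeneity take $x_0=1$. Let $r_i$ be an integer nearest to $x_i$. Some pair $i<j$ has $(r_i,r_j)\notin R$. For this pair, every $(u,w)\in R$ satisfies $(x_i-u)^2+(x_j-w)^2\ge\frac14$. By the Cauchy–Schwarz inequality,

$$P_{ij}\ge\Big(y_0-\sum y^{ij}_{uw}\Big)^2+\frac14\sum(y^{ij}_{uw})^2\ge\frac{y_0^2}{1+4\ell},$$

which proves the claim.

Suppose next that $u_1,\dots,u_q$ form a clique. Put $x=(1,u_1,\dots,u_q)$ and $y_0=y^{ij}_{u_iu_j}=1$ for $i<j$, with all other coordinates zero. Then $b=-1$, $\|x\|^2\le2v^3$, and $\|y\|^2\le v^2$. Hence

$$p_{\min}\le-\frac1{2v^5}.\tag{2.9}$$

(i) Choose the least $m\ge(13v^{13})^{\lceil1/\epsilon\rceil}$ with $\nu(m)\ge q+1$, and let $n=\nu(m)$. Let $p$ satisfy (2.1) with $\rho=(mn)^{-1+\epsilon}$. If there is no $q$-clique, then $p\ge0$. If there is one, then (2.8) and (2.9) give

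$$p\le(1-\rho)\bar p+\rho\,p_{\min}\le\frac1{nm}\Big(6v^8-\frac{m^\epsilon}{2v^5}\Big)<0.$$

We have $m\le m_0(q)+v^{O(1)}$ for a computable function $m_0$. Thus the W[1]-complete clique problem would be fixed-parameter tractable. If $\nu(m)\ge m^\theta$, then $m=v^{O(1)}$, and the clique problem would be in P.

(ii) Under ETH, $q$-cliques cannot be detected in time $f(q)v^{o(q)}$ [5]. The lower bound follows from (2.7) with $n=q+1$, $m=v^4$, and $\lambda=0$.

The upper bound is a direct application of real algebraic geometry. Write

$$\det\big(\tau I+B(x)-\lambda\|x\|^2I\big)=\sum_{j=0}^m\sigma_j(x)\tau^{m-j}.$$

A symmetric matrix is positive semidefinite exactly when all elementary symmetric functions of its eigenvalues are nonnegative. So $p_{\min}\ge\lambda$ if and only if every $\sigma_j$ is nonnegative on $\mathbb R^n$. These polynomials have degree at most $2m$ and can be found by interpolation in time $L^{O(n)}$.

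By Renegar's theorem [23], nonnegativity of a rational polynomial of degree $d$ in $n$ variables is decidable in time $d^{O(n)}$ times a polynomial in its bit length. This gives the stated bound. ∎

## 3. Approximation bounds based on hashing

For fixed $x$, problem (1.1) is an eigenvalue problem. Our algorithm solves it for every $x$ in an explicit list. Logarithmic gains from enumeration or sampling are familiar from [16, 26, 3].

For (2.1), it is not enough that the list contain a vector correlated with a minimizer, because the remaining part of that vector may contribute a large positive value. We therefore reproduce the off-diagonal second moments of the minimizer exactly, up to a common factor. For this we use the hashing scheme of Charikar, Chen, and Farach-Colton [4].

Let $s$ be a power of 2. Identify $1,\dots,n$ with distinct elements of a field $\mathbb F$ of characteristic 2, where $\max\{n,s\}\le|\mathbb F|\le2ns$. Fix surjective $\mathbb F_2$-linear maps $\pi:\mathbb F\to\mathbb F_2^{\log s}$ and $\pi_0:\mathbb F\to\mathbb F_2$. For $\zeta\in\mathbb F$ and a polynomial $\phi$ over $\mathbb F$ of degree at most 3, put

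$$h(i)=\pi(\zeta i),\qquad r_i=(-1)^{\pi_0(\phi(i))}.$$

We identify the values of $h$ with $1,\dots,s$. Choose $\zeta$ and $\phi$ uniformly and independently. Then $\Pr[h(i)=h(j)]=1/s$ for $i\ne j$, and the $r_i$ are four-wise independent uniform signs.

Let $\mathcal L_s$ consist of $e_1,\dots,e_n$ and all nonzero vectors

$$\big(r_1w_{h(1)},\dots,r_nw_{h(n)}\big),\qquad w\in\mathbb Z^s,\quad\|w\|_1\le3s,$$

over all choices of $\zeta$ and $\phi$. There are at most $2^s\binom{4s}s\le2^{5s}$ choices of $w$, so $|\mathcal L_s|\le n+(2ns)^52^{5s}$. The algorithm returns

$$p=\min_{u\in\mathcal L_s}\frac{\lambda_{\min}(B(u))}{\|u\|^2}.\tag{3.1}$$

This is the value of $b$ at the feasible pair formed by a minimizing $u/\|u\|$ and a corresponding unit eigenvector.

**Theorem 3.1.** *The value (3.1) is obtained from $2^{O(s)}n^5$ eigenvalue problems of order $m$ and has the following properties.*

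(i) *If $b$ is square-free, then $p_{\min}\le p\le\frac{s}{s+2n}\,p_{\min}$.*

(ii) *For every $b$, (2.1) holds with $\rho=\frac{s}{s+2mn}$.*

(iii) *For every $b$, (1.2) holds with $\rho=\frac{s}{s+2n}$.*

For $s$ of order $\log n$, item (iii) recovers the order of the bound in [26]. All three items follow from one lemma.

**Lemma 3.2.** *For every unit vector $x\in\mathbb R^n$ there is a finitely supported random vector $\hat x$, each value of which is a scalar multiple of a member of $\mathcal L_s$, such that*

$$\mathbb E\,\hat x\hat x^T=\beta xx^T+D,\qquad\beta=1+\frac1s+\frac2{s^2},$$

*where $D$ is diagonal and $D_{ii}\le2/s$ for all $i$.*

*Proof.* Draw $h$ and $r$, and define $z\in\mathbb R^s$ by $z_a=\sum_{h(j)=a}r_jx_j$. If $z=0$, set $\hat x=0$. Otherwise let $v=\sqrt s\,z/\|z\|$, so that $\|v\|_1\le s$.

Independently for each $a$, round $v_a$ at random to an adjacent integer, preserving its mean. This has variance at most $\frac14$. Add an independent symmetric variable with values in $\{-1,0,1\}$, chosen to make the total variance exactly 1. The resulting vector $w\in\mathbb Z^s$ satisfies $\|w\|_1\le3s$ and $\mathbb E\,ww^T=vv^T+I$. Put

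$$\hat x_i=\frac{\|z\|}{\sqrt s}\,r_iw_{h(i)}.$$

Let $\chi_{ij}$ be the indicator of $h(i)=h(j)$. Whether or not $z=0$,

$$\mathbb E[\hat x_i\hat x_j\mid h,r]=r_ir_j\Big(z_{h(i)}z_{h(j)}+\chi_{ij}\frac{\|z\|^2}s\Big).$$

Let $i\ne j$. By four-wise independence, $\mathbb E\,r_ir_jr_kr_l$ equals 1 if $\{k,l\}=\{i,j\}$ and vanishes otherwise. Thus

$$\mathbb E_r\big[r_ir_jz_{h(i)}z_{h(j)}\big]=(1+\chi_{ij})x_ix_j,\qquad\mathbb E_r\big[r_ir_j\|z\|^2\big]=2\chi_{ij}x_ix_j.$$

Since $\mathbb E\chi_{ij}=1/s$, we get $\mathbb E\,\hat x_i\hat x_j=\beta x_ix_j$.

On the diagonal, $\mathbb E\|z\|^2=1$ gives

$$\mathbb E\,\hat x_i^2=x_i^2+\frac{1-x_i^2}s+\frac1s\le\beta x_i^2+\frac2s.\qquad∎$$

*Proof of Theorem 3.1.* Let $g(x,y)=b(x,y)-p\|x\|^2\|y\|^2$. By (3.1), the quadratic form $g(u,\cdot)$ is nonnegative for every $u\in\mathcal L_s$. Let $(x^*,y^*)$ be a minimizer of (1.1), and apply Lemma 3.2 to $x^*$. Then

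$$0\le\mathbb E\,g(\hat x,y^*)=\beta(p_{\min}-p)+\sum_iD_{ii}\,g(e_i,y^*).$$

We have $\beta\ge1$, $p\ge p_{\min}$, and $g(e_i,y^*)\ge0$. Therefore

$$p-p_{\min}\le\frac2s\sum_{i=1}^ng(e_i,y^*).\tag{3.2}$$

(i) If $b$ is square-free, then $g(e_i,y^*)=-p$. So (3.2) reads $(1+\frac{2n}s)p\le p_{\min}$.

(ii) The value of a nonnegative quadratic form at a unit vector is at most its trace. Hence the sum in (3.2) is at most $\sum_{i,j}g(e_i,e_j)=nm(\bar p-p)$. This gives $\bar p-p_{\min}\le(1+\frac{2mn}s)(\bar p-p)$.

(iii) Each term of the sum is at most $p_{\max}-p$. This gives $p_{\max}-p_{\min}\le(1+\frac{2n}s)(p_{\max}-p)$, which is (1.2). ∎

*Remark.* Exact eigenvalues are not needed. The number $\bar p-p$ is an eigenvalue of a rational matrix of polynomial bit length. It is therefore zero or at least $2^{-(L+s)^{O(1)}}$. Bisection with exact semidefiniteness tests yields the centered bounds in (i) and (ii), multiplied by $1-2^{-L}$, in $2^{O(s)}L^{O(1)}$ bit operations.

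Taking $s$ to be a power of 2 between $2C\log m$ and $4C\log m$, and using Theorem 2.2(ii), we obtain the threshold.

**Corollary 3.3.** *For every constant $C\ge1$, square-free instances of (1.1) have a polynomial time algorithm with relative approximation bound*

$$\frac{C\log m}{C\log m+2n}.$$

*In particular, every constant bound below 1 is attainable when $n=O(\log m)$. Under Gap-ETH, there is no profile along which a polynomial time algorithm attains a bound $\rho$ with $\rho n/\log m\to\infty$.*

## 4. SOS relaxations of square-free forms

For $N\ge0$, the $N$th order relaxation in [18] is

$$p_N=\max\big\{\lambda:\ \|x\|^{2N}\big(B(x)-\lambda\|x\|^2I\big)\text{ is SOS}\big\}.\tag{4.1}$$

Here a matrix polynomial is SOS if it equals $F(x)^TF(x)$ for some matrix polynomial $F$. Clearly $p_N\le p_{\min}$. A nonzero square-free form has $p_{\min}<0$, so the gap $p_N/p_{\min}$ is defined. We show that its worst-case value has order $1+\frac n{N+1}$.

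**Theorem 4.1.** (i) *Every square-free form satisfies $p_N\ge\big(1+\frac n{2N+2}\big)p_{\min}$.*

(ii) *There is an absolute constant $\kappa>0$ such that, for all $N\ge0$ and $m\ge n\ge2$, some nonzero square-free form of size $(n,m)$ satisfies $p_N/p_{\min}\ge\kappa\frac n{N+1}$.*

Item (i) uses the standard integral identity behind [24, 21]. Item (ii) passes a known SOS lower bound through Lemma 2.3. Such transfers were applied to separability problems in [11].

*Proof.* (i) Let $u$ be a standard Gaussian vector in $\mathbb R^n$. Put $r=N+1$ and $\mu=\mathbb E\,u_1^{2r}$. Split $u$ into its components along and orthogonal to $x$, and use $\sum_iB(e_i)=0$. This gives

$$\mathbb E\big[(u^Tx)^{2r}\big(B(u)-p_{\min}\|u\|^2I\big)\big]=\mu\|x\|^{2N}\big(2rB(x)-(2r+n)p_{\min}\|x\|^2I\big).$$

The left side is an average of squares multiplied by positive semidefinite constant matrices, so it is SOS. Dividing by $2r\mu$ proves (i).

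(ii) Consider $100M$ independent random equations $\xi_i\xi_j\xi_l=\pm1$, each on three distinct variables among $\xi_1,\dots,\xi_M$. Grigoriev [7] and Schoenebeck [25] showed the following. For a constant $\eta>0$, with probability tending to 1, there is a linear functional $\Lambda$ on the polynomials of degree at most $\eta M$ such that:

- $\Lambda(1)=1$, and $\Lambda$ is nonnegative on squares;
- $\Lambda$ vanishes on the multiples of each $\xi_i^2-1$ and of each equation.

By Hoeffding's inequality and a union bound, with probability tending to 1 no assignment satisfies more than $60M$ equations. Delete all equations containing a variable that occurs more than $\Delta_0$ times. For a large constant $\Delta_0$, Markov's inequality shows that at most $20M$ are deleted, with probability at least $\frac12$.

Hence, for every $M$ above a constant $M_0$, there is a system with $\ell\le100M$ equations and at most $\Delta_0$ occurrences of each variable. At most $3\ell/4$ of its equations can be satisfied together, and it still has a functional $\Lambda$ as above. Take $M=\max\{M_0,\lceil(6N+12)/\eta\rceil\}$.

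Form a graph with one vertex for each equation and each of its four satisfying local assignments. Join two vertices when they disagree on a variable. This graph has $k=4\ell$ vertices, degree at most $12\Delta_0$, and stability number at most $t=3\ell/4$. Let $c$ be the form (2.5). The number $\delta$ in (2.6) satisfies $\delta\le K_1(N+1)/n$ for an absolute constant $K_1$. Set $\kappa=1/(24K_1)$.

If $\kappa n\le N+1$, any nonzero square-free form satisfies the claim. Otherwise $\delta\le\frac1{24}$, so $k\le n/4$, and Lemma 2.3 gives a square-free form $b$. Since $c\ge0$, we have $p_{\min}\ge-3\delta$.

Let $z_a(\xi)$ be the cubic indicator polynomial of the local assignment at vertex $a$. Modulo the equations and the relations $\xi_i^2=1$, and without raising degrees,

$$z_a^2\equiv z_a,\qquad z_az_{a'}\equiv0\ \text{ for adjacent }a,a',\qquad\sum_az_a\equiv\ell.$$

Thus $\|z\|^2\equiv\ell$ and $c(z,z)\equiv t\ell-\ell^2=-\ell^2/4$.

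Let $\lambda$ be feasible in (4.1). Combining its certificate with (2.3) shows that

$$\|x\|^{2N}\big(c(Ux,Vy)+(3\delta-\lambda)\|x\|^2\|y\|^2\big)$$

is SOS. Substitute $x=U^Tz(\xi)$ and $y=V^Tz(\xi)$. The result is an SOS of degree at most $6N+12\le\eta M$. Applying $\Lambda$ gives

$$\ell^{N+2}\big(-\tfrac14+3\delta-\lambda\big)\ge0.$$

Hence $p_N\le-\frac18$. In particular $b\ne0$, and

$$\frac{p_N}{p_{\min}}\ge\frac1{24\delta}\ge\kappa\,\frac n{N+1}.\qquad∎$$

## 5. Conclusion and open problems

For square-free biquadratic forms, we raised the relative approximation bound $\frac1{nm}$ of [18] to order $\min\{1,\frac{\log m}n\}$ and showed that this order is optimal under Gap-ETH. For general forms, the exponent in the centered bound $\frac1{mn}$ is optimal along every nondecreasing unbounded profile, unless FPT=W[1]. For bounded $n$, the optimal value can be compared exactly with any rational number in polynomial time.

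We have not determined the best bound under the weaker measure (1.2). In the nearly nonnegative instances of Theorem 2.2, $p_{\max}$ is much larger than $|p_{\min}|$, so the polynomial gap does not survive normalization by the range. Can a PTAS in that sense be excluded assuming only P≠NP?

Two further questions concern the centered bound. Does Theorem 2.2(ii) hold under ETH alone? For general forms, how far can the factor $\log m$ in the bound $\frac{\log m}{mn}$ be increased?

## References

[1] P. Anderson, S. B. Hopkins, and A. Rajaraman, *A simple algorithm for best separable state*, arXiv:2608.10147, 2026.

[2] C. Ari and R. Hildebrand, *Curvature batching for integer and mixed-integer quadratic programming*, arXiv:2604.04851, 2026.

[3] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani, *Weak decoupling, polynomial folds, and approximate optimization over the sphere*, in Proceedings of FOCS, 2017.

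[4] M. Charikar, K. Chen, and M. Farach-Colton, *Finding frequent items in data streams*, Theoret. Comput. Sci., 312 (2004), pp. 3–15.

[5] J. Chen, X. Huang, I. A. Kanj, and G. Xia, *Strong computational lower bounds via parameterized complexity*, J. Comput. System Sci., 72 (2006), pp. 1346–1367.

[6] I. Dinur, *Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover*, ECCC Report TR16-128, 2016.

[7] D. Grigoriev, *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity*, Theoret. Comput. Sci., 259 (2001), pp. 613–622.

[8] A. Gulati, I. Nechita, and S.-J. Park, *Positive maps and extendibility hierarchies from copositive matrices*, preprint, 2025.

[9] L. Gurvits, *Classical deterministic complexity of Edmonds' problem and quantum entanglement*, in Proceedings of STOC, 2003.

[10] A. W. Harrow and A. Montanaro, *Testing product states, quantum Merlin-Arthur games and tensor optimization*, J. ACM, 60 (2013), article 3.

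[11] A. W. Harrow, A. Natarajan, and X. Wu, *Limitations of semidefinite programs for separable states and entangled games*, Comm. Math. Phys., 366 (2019), pp. 423–468.

[12] J. Håstad and S. Venkatesh, *On the advantage over a random assignment*, Random Structures Algorithms, 25 (2004), pp. 117–149.

[13] S. He, Z. Li, and S. Zhang, *Approximation algorithms for homogeneous polynomial optimization with quadratic constraints*, Math. Program., 125 (2010), pp. 353–383.

[14] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[15] F. G. Jeronimo, P. Wu, and H. Xu, *Optimal quantum de Finetti theorems via argmax rounding*, arXiv:2608.02590, 2026.

[16] S. Khot and A. Naor, *Linear equations modulo 2 and the $L_1$ diameter of convex bodies*, SIAM J. Comput., 38 (2008), pp. 1448–1463.

[17] C. Knauer, S. König, and D. Werner, *Fixed-parameter complexity and approximability of norm maximization*, Discrete Comput. Geom., 53 (2015), pp. 276–295.

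[18] C. Ling, J. Nie, L. Qi, and Y. Ye, *Biquadratic optimization over unit spheres and semidefinite programming relaxations*, SIAM J. Optim., 20 (2009), pp. 1286–1310.

[19] P. Manurangsi and P. Raghavendra, *A birthday repetition theorem and complexity of approximating dense CSPs*, in Proceedings of ICALP, 2017.

[20] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., 17 (1965), pp. 533–540.

[21] M. Navascués, M. Owari, and M. B. Plenio, *Power of symmetric extensions for entanglement detection*, Phys. Rev. A, 80 (2009), 052306.

[22] C. H. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, J. Comput. System Sci., 43 (1991), pp. 425–440.

[23] J. Renegar, *On the computational complexity and geometry of the first-order theory of the reals, Part I*, J. Symbolic Comput., 13 (1992), pp. 255–299.

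[24] B. Reznick, *Uniform denominators in Hilbert's seventeenth problem*, Math. Z., 220 (1995), pp. 75–97.

[25] G. Schoenebeck, *Linear level Lasserre lower bounds for certain k-CSPs*, in Proceedings of FOCS, 2008.

[26] A. M.-C. So, *Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems*, Math. Program., 129 (2011), pp. 357–382.
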